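# Hard but Approximable: Selective Evidence for Many Targets in All-Pairs Leaderboards

Claude

*Autonomous unpublished manuscript*

## Abstract

A leaderboard report can be truthful and still favor some systems, because the reporter decides which evidence to open. Li et al. (2026) compute the most favorable release for one target system under unit costs, binary outcomes, and a common denominator. We study releases that promote many systems at once, and releases that certify as many comparisons as possible. Our frames list scores row by row on a common bounded range and assign each evidence bundle to one system. When all pairs of systems are compared, we give a deterministic polynomial-time approximation scheme for the certified wins minus certified losses of any target set, and for global coverage. The scheme permits arbitrary costs and unequal denominators, and it never exceeds the budget. Both problems are strongly NP-hard even under the unit-cost binary assumptions that make one target easy. Under the Exponential Time Hypothesis, neither has an efficient approximation scheme. For $k$ targets we also give an exact algorithm with exponent $O(k)$, which that hypothesis shows is optimal up to a logarithmic factor.

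## 1 Introduction

Agent evaluations often publish only part of their evidence. Li et al. (2026) model such a release as a budgeted choice of authenticated bundles. A checker accepts a comparison only if no completion of the unopened evidence could overturn it. Every accepted comparison is then true, but the reporter controls which ones are accepted.

Their main algorithmic result, Theorem 3, finds the best release for a single target in polynomial time. It assumes unit costs, binary outcomes, and a common denominator. Their Theorem 4 shows weak NP-completeness when costs vary and bundle counts are encoded in binary.

This leaves two natural problems unresolved. A vendor with several entries wants to promote all of them. An operator with no favorite wants to certify as many comparisons as possible, which is the global baseline of Li et al. In both problems, one bundle can affect the wins and the losses of many systems. The exchange arguments for one target then fail.

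We show that both problems can be solved almost optimally, and that under standard hypotheses they cannot be solved exactly in polynomial time. For ledgers listed row by row with a common score range, the results are as follows.

| Objective | Li et al. (2026) | This paper |
|---|---|---|
| One target | Exact, with unit costs, binary outcomes, and a common denominator | Exact, with arbitrary costs and denominators |
| $k$ targets | Not treated | Exact with exponent $O(k)$; exponent $o(k/\log k)$ is impossible under ETH |
| Any target set, all pairs compared | Not treated | $(1-\varepsilon)$-approximation; strongly NP-hard at unit cost |
| Global coverage, all pairs compared | Computed in experiments, with no complexity bound | $(1-\varepsilon)$-approximation; strongly NP-hard at unit cost |

Here ETH is the Exponential Time Hypothesis (Impagliazzo and Paturi, 2001). The main result is the approximation scheme, Theorem 1. Its guarantee is multiplicative even though losses are subtracted from wins. It covers every objective given by a fixed integer matrix of weights between system types, provided the diagonal is nonnegative.

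## 2 Related Work

**Certificates for leaderboard claims.** The disclosure frame, the attention score, and the global policy are due to Li et al. (2026). Their support rule is the endpoint comparison of partial identification (Manski, 2003; Gao and Zhou, 2026). Kuboyama (2026) and Sui and Tang (2026) study small certificates for one winner or one top-$k$ set. Wang et al. (2026) certify many rank reversals under a shared budget, using greedy planning and integer programs. In their model, one purchased row concerns all systems. Gordienko et al. (2026) study the complexity of rigging a benchmark, where the ranking itself changes.

**Selecting and refining intervals.** Halldórsson and de Lima (2020) find an optimal query set for sorting uncertain values in polynomial time. There, one query reveals an exact value and the whole order must be determined. The closest approximation schemes are those of Nonner (2016), for densest $k$-subgraph on interval graphs, and Alimi et al. (2026), for interval multicover and dense subgraphs of convex bipartite graphs. They select among fixed intervals and collect nonnegative rewards. In our problem each system chooses among many intervals, rewards come from disjoint pairs, and rewards may be negative.

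**Tools.** We use shifting (Hochbaum and Maass, 1985; Baker, 1994) and geometric grouping in the spirit of Karmarkar and Karp (1982). Both are applied to the ranks of interval endpoints. The lower bounds start from Marx's (2010) theorem on binary constraint satisfaction, as stated by Karthik et al. (2023).

## 3 Disclosure for Many Targets

### 3.1 Explicit frames

There are $n$ systems, and system $j$ has denominator $N_j$. Each bundle $e$ belongs to one system and has a nonnegative integer cost, written in binary. Opening it certifies $s_e$ successes and $f_e$ failures, both nonnegative integers. Over all bundles of system $j$, the sum of $s_e+f_e$ is at most $N_j$. Rows whose outcome remains unknown are therefore allowed.

A *disclosure* $\mathcal S$ is a set of bundles. It is *feasible* if its cost is at most the budget $B$. If $\mathcal S$ certifies $s_j$ successes and $f_j$ failures of system $j$, that system's score interval is

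$$[l_j,u_j]=\left[\frac{s_j}{N_j},\ 1-\frac{f_j}{N_j}\right].$$

The pair $(a,b)$ is *supported*, written $a\succ b$, if $l_a>u_b$. A system with nothing opened has interval $[0,1]$ and lies in no supported pair.

The frame is *explicit* if its input length $|\mathcal I|$ is at least $\sum_jN_j$. This holds for a ledger listed row by row. Partial credit on a grid of step $1/q$ is covered by treating each row as $q$ units, with $q$ in unary.

### 3.2 Objectives

A claim universe is a set of comparisons, directed by a strict order that agrees with the complete ledger. Let $d_j$ count the claims involving $j$. Let $W_j$ and $L_j$ count its supported wins and losses among them. The *attention* of Li et al. is

$$I_j=\frac{W_j-L_j}{d_j}.$$

The attention of a target set $T$ is $\sum_{j\in T}I_j$. *Global coverage* is the number of supported claims. The universe is *all-pairs* if it has one claim for every pair of systems, so that $d_j=n-1$.

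To treat these objectives together, give each system a type $\tau_j\in\{1,\dots,K\}$. For an integer matrix $w$ with entries in $[-\Lambda,\Lambda]$, define

$$F_w(\mathcal S)=\sum_{a\succ b}w(\tau_a,\tau_b).\tag{1}$$

Let OPT be its maximum over feasible disclosures. The empty disclosure shows that $\mathrm{OPT}\ge0$.

**Worked binary example.** Let $N=10$. Suppose two targets already have intervals $[.9,1]$ and $[.2,.3]$. An opponent has bundles $(s,f)=(4,3)$, $(0,2)$, and $(1,0)$. The first bundle gives it the interval $[.4,.7]$, which creates one target win and one target loss. The second gives $[0,.8]$, which creates only the win. The bundle with the most failures is thus the worse choice, although it would be the right one for a single target.

## 4 Optimization and Its Limits

All proofs are in Appendix A.

### 4.1 Any number of targets

**Theorem 1 (Approximation scheme).** *Fix $K$ and $\Lambda$, and let $w$ have a nonnegative diagonal. Given an explicit frame and $\varepsilon\in(0,1)$, a deterministic algorithm finds a feasible disclosure with*

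$$F_w(\mathcal S)\ge(1-\varepsilon)\,\mathrm{OPT}$$

*in time $f(\varepsilon)\,|\mathcal I|^{O(\varepsilon^{-2})}$. The function $f$ and the constant in the exponent depend only on $K$ and $\Lambda$.*

**Corollary 1.** *On explicit all-pairs frames, the following objectives have such a scheme:*

1. *the attention of any target set, and more generally $\sum_j\alpha_jI_j$ for integers $\alpha_j$ of either sign, bounded in absolute value by a fixed constant;*
2. *global coverage, and more generally $\sum_j\alpha_jW_j$ for nonnegative integers $\alpha_j$ bounded by a fixed constant.*

To obtain the corollary, use $\alpha_j$ as the type of $j$. For the first objective, take $w(\alpha,\alpha')=\alpha-\alpha'$, which gives $F_w=(n-1)\sum_j\alpha_jI_j$. For the second, take $w(\alpha,\alpha')=\alpha$.

Sparse optima are the main obstacle. If the $i$th strongest system beats about $n/i$ others, the value is spread over $\log n$ scales. An additive error of $\varepsilon n^2$ then says nothing, and guessing score thresholds at every scale takes quasi-polynomial time.

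The proof has three parts. First, wins and losses cannot nearly cancel at an optimum. Second, systems can be grouped into blocks by endpoint rank, so that each block is purchased separately and little is lost when two blocks request the same system. Third, the pairs of blocks that matter form a staircase. Folding the staircase along its diagonal gives a dynamic program that remembers only four blocks at a time.

### 4.2 Few targets

**Theorem 2 (Exact optimization).** *On explicit frames with any claim universe, the attention of $k$ targets, each involved in at least one claim, can be maximized in time $|\mathcal I|^{O(k)}$.*

Once the target intervals are fixed, the opponents interact only through the budget. For $k=1$, this removes the cost and denominator assumptions from the theorem of Li et al. on explicit ledgers. It builds on their observation that small counts permit a pseudo-polynomial algorithm for one win.

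### 4.3 Hardness at unit cost

**Theorem 3 (Unit-cost boundary).** *Consider explicit all-pairs frames with unit costs, exact binary outcomes, a common denominator, distinct full scores, and bundles that partition each system's rows. For the attention of a target set, and also for global coverage:*

1. *maximization is strongly NP-hard;*
2. *under ETH, no exact algorithm runs in time $f(n)\,|\mathcal I|^{o(n/\log n)}$;*
3. *under ETH, no approximation scheme runs in time $f(\varepsilon)\,|\mathcal I|^{o(\varepsilon^{-1/2}/\log(1/\varepsilon))}$.*

*Here $f$ is any computable function. For attention, the hard instances have $k=n/2$ targets.*

Hence the exponent in Theorem 2 is optimal up to a factor $\log k$ under ETH. The exponent in Theorem 1 must grow polynomially in $1/\varepsilon$. The reduction uses bundles that mix successes with failures. At minimum cost, such bundles force a system to read an arbitrary table of values.

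### 4.4 Why the input assumptions are needed

**Theorem 4 (Compact counts and arbitrary claims).** *The following hold for global coverage with unit costs.*

1. *If bundle counts are encoded in binary, any ratio better than $2/3$ is NP-hard, already for three systems with all pairs compared.*
2. *If the frame is explicit but the claim universe is arbitrary, no polynomial-time algorithm achieves a constant ratio under ETH.*

## 5 Discussion

**Where does the difficulty come from?** For one target, Li et al. locate the hardness in unequal costs. Theorems 2 and 3 show a different picture for explicit ledgers. Costs alone cause no hardness. Interactions among many systems do, even when all costs are equal.

**Interpreting the global policy.** Promoting one system exactly is easy, while maximizing coverage exactly is NP-hard. An operator can nevertheless guarantee near-maximum coverage in polynomial time. This guarantee concerns the number of supported comparisons and does not say how they are divided among systems.

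## 6 Conclusion

On explicit all-pairs frames, near-optimal selective disclosure extends from one target to any target set and to global coverage. Arbitrary costs and denominators are allowed. Exact optimization is strongly NP-hard, and ETH rules out an efficient approximation scheme.

## 7 Limitations

The scheme establishes a complexity bound. Its constants are too large for practical use, and we report no experiments. The upper exponent $\varepsilon^{-2}$ does not match the lower exponent of about $\varepsilon^{-1/2}$. Theorem 1 does not cover unbounded weights, system-specific prior ranges, or bundles shared by several systems. For one target, the algorithm of Li et al. is faster than Theorem 2 and also accepts compact counts.

## 8 Ethical Considerations

The same optimization can serve a reporter seeking favorable coverage or an auditor measuring that reporter's discretion. All hard instances are synthetic and imply nothing about the conduct of any benchmark operator.

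## References

- Morteza Alimi, Tobias Mömke, Alexandru Popa, and Michael Ruderer. 2026. NP-hardness and a PTAS for maximum interval multicover, with applications to dense subgraphs. arXiv:2611.04889.
- Brenda S. Baker. 1994. Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM*, 41(1):153–180.
- Shanshan Gao and Liyi Zhou. 2026. Can agent benchmarks support their scores? Evidence-supported bounds for interactive-agent evaluation. arXiv:2605.10448.
- Michael R. Garey and David S. Johnson. 1979. *Computers and Intractability*. W. H. Freeman.
- Polina Gordienko, Georg Schollmeyer, Frauke Kreuter, and Christoph Jansen. 2026. How hard is it to rig a benchmark? A social choice analysis of leaderboard robustness. arXiv:2605.23628.
- Magnús M. Halldórsson and Murilo S. de Lima. 2020. Query-competitive sorting with uncertainty. arXiv:2012.09475.
- Dorit S. Hochbaum and Wolfgang Maass. 1985. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, 32(1):130–136.
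- Russell Impagliazzo and Ramamohan Paturi. 2001. On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 62(2):367–375.
- Narendra Karmarkar and Richard M. Karp. 1982. An efficient approximation scheme for the one-dimensional bin-packing problem. In *FOCS*.
- Karthik C. S., Dániel Marx, Marcin Pilipczuk, and Uéverton Souza. 2023. Conditional lower bounds for sparse parameterized 2-CSP: A streamlined proof. arXiv:2311.05913.
- Tetsuji Kuboyama. 2026. How many labels does model choice need? Certificates and budgets for selective prediction. arXiv:2609.18622.
- Xiaoxuan Li, Bangbang Liu, and Ying Zhao. 2026. Authentic but not neutral: Selective evidence in agent leaderboards. Manuscript.
- Charles F. Manski. 2003. *Partial Identification of Probability Distributions*. Springer.
- Pasin Manurangsi. 2017. Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. In *STOC*.
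- Dániel Marx. 2010. Can you beat treewidth? *Theory of Computing*, 6:85–112.
- Tim Nonner. 2016. PTAS for densest $k$-subgraph in interval graphs. *Algorithmica*, 74(1):528–539.
- Yuhe Sui and Yingzhi Tang. 2026. Certify the decision, not every score: Exact top-$k$ selection from few evaluations. arXiv:2610.14996.
- Zhihao Wang, Ke Wang, et al. 2026. EquiCert: Certifying rank reversals after grading revisions via equality archives. arXiv:2612.33486.

## A Complete Proofs

### A.1 Options and few targets

For each system $j$, a knapsack recursion over its bundles finds a cheapest subset for every attainable total $(s,f)$. Call these subsets its *options*. There are at most $(N_j+1)^2$ of them, and they are computed in polynomial time. Any disclosure can be replaced by one option per system, with the same intervals and no greater cost.

*Proof of Theorem 2.* Multiply the objective by $\prod_{j\in T}d_j$. Each claim then has an integer weight, and the absolute weights sum to at most $kn^k$.

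Enumerate the options of the $k$ targets. This fixes the contribution of claims between targets. Claims between nontargets have weight zero, so each remaining system contributes an amount determined by its own option. Process these systems one at a time, storing the least cost for each total value. Return the best value whose total cost, including the target options, is at most $B$. The time is $|\mathcal I|^{O(k)}$. $\square$

### A.2 Rank diagrams and cancellation

List the distinct endpoints of all options in increasing order, and let $\nu$ give the position in this list. Represent an option $[l,u]$ of system $j\in\{1,\dots,n\}$ by the point

$$x=\nu(l)-\frac{j}{3n},\qquad y=-\nu(u)-\frac{j}{3n}.$$

Then $a\succ b$ if and only if $x_a+y_b>0$. Also $x_j+y_j<0$. Different systems never share an $x$-coordinate or a $y$-coordinate. Let $\Omega$ consist of all these coordinates together with $-\infty$. Its size is polynomial.

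Fix one option per system. Let $x_\tau(i)$ be the $i$th largest $x$-coordinate among systems of type $\tau$, or $-\infty$ if there are fewer than $i$ such systems. Define $y_\tau(i)$ likewise. The *diagram*

$$\Phi_{\tau\tau'}=\{(i,i')\in\mathbb Z_{\ge1}^2:\ x_\tau(i)+y_{\tau'}(i')>0\}$$

is finite and down-closed. Its cells correspond bijectively to the supported pairs of types $(\tau,\tau')$.

Call a pair of systems *relevant* if its weight is nonzero. Let $E(\mathcal S)$ be the number of relevant supported pairs.

**Lemma 1 (Bounded cancellation).** *If $w$ has a nonnegative diagonal and $\mathcal S^*$ is optimal, then $E(\mathcal S^*)\le128K^2\,\mathrm{OPT}$.*

*Proof.* Let $c_j$ be the total weight of the supported pairs containing $j$, so that $\sum_jc_j=2\,\mathrm{OPT}$. For a set $X$ of systems, let $F[X]$ be the weight of the supported pairs inside $X$. Closing all bundles of $X$ is feasible and lowers the objective by $\sum_{j\in X}c_j-F[X]$. Optimality gives

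$$F[X]\le\sum_{j\in X}c_j.\tag{2}$$

Taking singletons shows that every $c_j\ge0$.

Fix types with $w(\tau,\tau')>0$. Consider the maximal pairs of integers $e,e'\ge0$ with $(2^e,2^{e'})\in\Phi_{\tau\tau'}$. Two such pairs differ in both coordinates. Every cell of the diagram lies in $[1,2^{e+1})\times[1,2^{e'+1})$ for one of them. Hence $|\Phi_{\tau\tau'}|\le4\sum2^{e+e'}$.

The rank rectangles $(2^{e-1},2^e]\times(2^{e'-1},2^{e'}]$ lie in the diagram and share no row or column. Each has at least $2^{e+e'}/4$ cells. Together they have at least $|\Phi_{\tau\tau'}|/16$ cells.

For one rectangle, let $X$ be the systems that form its rows and columns. Every row system beats every column system, so none of these pairs is supported in reverse. All other pairs in $X$ join systems of one type and have nonnegative weight. Thus $F[X]$ is at least $w(\tau,\tau')$ times the number of cells.

Each system belongs to at most two of the sets $X$. Summing (2) gives

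$$w(\tau,\tau')\,|\Phi_{\tau\tau'}|/16\le4\,\mathrm{OPT}.$$

The total positive weight is therefore at most $64K^2\,\mathrm{OPT}$. The total negative weight is no larger in absolute value, since $\mathrm{OPT}\ge0$. Every relevant pair has absolute weight at least one. $\square$

### A.3 Plans

Fix a power of two $h\ge2$, and put $C=K(h^2+1)^2$. A *shift* $t\in\{1,\dots,h\}$ defines the scales

$$r_0=1,\qquad r_k=2^{t+(k-1)h}\quad(k\ge1).$$

They satisfy $2r_k\le r_{k+1}\le2^hr_k$. Put $\delta_0=0$ and $\delta_k=4Kr_k$ for $k\ge1$.

**Shapes.** A *shape* is a symmetric down-closed set $\Psi\subseteq\{0,\dots,m\}^2$ that contains $(0,m)$, where $r_m\le n$. Since $m\le\log_2n$, there are $O(n^2)$ shapes for each shift.

A cell $(k,k')\in\Psi$ is *interior* if $(k+1,k'+1)\in\Psi$. Otherwise it is a *rim* cell. Define

$$Z=\sum_{(k,k')\text{ interior}}4K^2\,r_{k+1}r_{k'+1}.$$

**Profiles.** A *slot* consists of a type, an $x$-range, and a $y$-range. Each range is a closed interval with endpoints in $\Omega$. A *$k$-profile* $\pi_k$ consists of ceilings $X^k_\tau,Y^k_\tau\in\Omega$ for each type and a multiset of at most $2Kr_{k+1}$ slots, subject to three conditions:

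- The ranges of a type-$\tau$ slot end at or below $X_\tau^k$ and $Y_\tau^k$, respectively.
- The slots of each type use at most $h^2+1$ different $x$-ranges and at most $h^2+1$ different $y$-ranges.
- Every multiplicity is a multiple of $\lceil r_k/C\rceil$.

A profile has at most $C$ different slots, and each multiplicity has at most $2K2^hC+1$ possible values. The number of $k$-profiles is therefore at most

$$|\Omega|^{2K+4K(h^2+1)}\,(2K2^hC+1)^C.\tag{3}$$

The *price* of a profile is the least cost of filling its slots with distinct systems. Each system must have the type of its slot and use an option whose point lies in the slot's ranges. The price is found by minimum-cost bipartite matching. It is infinite if no filling exists.

**Plans.** A *plan* for $\Psi$ is a sequence of profiles $\pi_0,\dots,\pi_m$ such that:

- **(P1)** each ceiling is nonincreasing in $k$;
- **(P2)** $X_\tau^k+Y_{\tau'}^{k'}\le0$ whenever $(k,k')\in\{0,\dots,m\}^2\setminus\Psi$ and $w(\tau,\tau')\ne0$;
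- **(P3)** the prices sum to at most $B$.

For slots $p,q$, let $\omega(p,q)$ be the minimum of $w(\tau_p,\tau_q)\mathbf 1[x+y>0]$, with $x$ in the $x$-range of $p$ and $y$ in the $y$-range of $q$. Write $\omega^+=\max(\omega,0)$. With $p$ running over $\pi_k$ and $q$ over $\pi_{k'}$, counted with multiplicity, define

$$V_{kk'}=\sum_{p,q}\omega(p,q)-\delta_k\max_p\sum_q\omega^+(p,q)-\delta_{k'}\max_q\sum_p\omega^+(p,q).\tag{4}$$

An empty maximum is zero. The *value* $V$ of the plan is the sum of $V_{kk'}$ over the rim cells.

**Lemma 2 (Realizing a plan).** *Every plan yields, in polynomial time, a feasible disclosure with $F_w\ge V-\Lambda Z$.*

*Proof.* Fill each profile at its price. If a system is used in several profiles, keep its option from the earliest one and vacate its later slots. Open nothing for unused systems. By (P3), the disclosure is feasible.

No slot of $\pi_0$ is vacated. For $k\ge1$, the number of vacated slots in $\pi_k$ is at most the number of earlier slots. This is at most $2K(r_1+\dots+r_k)\le\delta_k$.

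Split the objective according to the profiles $(k,k')$ of the winner and the loser. Cells outside $\Psi$ contribute zero by (P2). Interior cells contribute at least $-\Lambda Z$ in total.

A rim cell contributes at least the sum of $\omega(p,q)$ over its occupied slots. This includes $p=q$, whose true contribution is zero because $x_j+y_j<0$. Omitting the vacated slots lowers the full sum by at most the last two terms of (4). The cell therefore contributes at least $V_{kk'}$. $\square$

**Lemma 3 (Finding the best plan).** *For a given shift and shape, one can find a plan of maximum value in time polynomial in $|\mathcal I|$, $\Lambda$, and the bound (3).*

*Proof.* For each $\ell\in\{0,\dots,m\}$, the diagonal $k'-k=\ell$ meets $\Psi$ in a nonempty initial segment. It thus has exactly one rim cell $(a_\ell,b_\ell)$. Down-closure gives $a_\ell-1\le a_{\ell+1}\le a_\ell$. Hence $a_\ell$ decreases from $a_0$ to $0$, and $b_\ell$ increases from $b_0=a_0$ to $m$, both in steps of at most one.

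Form the sequence of bags

$$\{a_\ell,\ a_\ell+1,\ b_\ell,\ b_\ell+1\}\cap\{0,\dots,m\},\qquad \ell=0,\dots,m.$$

An index $k$ appears when $a_\ell\in\{k-1,k\}$ or $b_\ell\in\{k-1,k\}$. Each condition holds on an interval of values of $\ell$. If both intervals are nonempty, both contain $0$. So each index occupies consecutive bags.

Every pair $\{k,k+1\}$ of indices lies in a bag, which covers (P1). By symmetry, the two indices of every rim cell lie in a bag, which covers the terms of $V$.

Given (P1), condition (P2) needs to be checked only at the minimal cells outside $\Psi$. Such a cell $(k,k')$ has $k,k'\ge1$, because row $0$ and column $0$ lie in $\Psi$. Then $(k-1,k'-1)$ is a rim cell, and its bag contains $k$ and $k'$.

Assign each price, constraint, and term of $V$ to one bag containing its indices. Scan the bags in order. For each choice of the at most four current profiles and each accumulated value, store the least accumulated price. Profiles of finite price have at most $n$ slots, so the values are integers bounded by a polynomial in $n$, $K$, and $\Lambda$. At the end, take the largest value whose price is at most $B$. $\square$

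### A.4 A good plan exists

**Lemma 4.** *Let $w$ be any integer matrix with entries in $[-\Lambda,\Lambda]$. Let $\mathcal S^*$ be feasible, with $E=E(\mathcal S^*)>0$. Then some shift, shape, and plan satisfy*

$$V-\Lambda Z\ \ge\ F_w(\mathcal S^*)-\frac{333K^2\Lambda E}{h}.$$

*Proof.* All coordinates, ranks, and diagrams in this proof refer to $\mathcal S^*$.

**Choosing the shift.** Let $\Phi$ be the union of the diagrams $\Phi_{\tau\tau'}$ with $w(\tau,\tau')\ne0$ and of their transposes. It is symmetric and down-closed, and $|\Phi|\le2E$. Let $D(i)$ be the length of its $i$th row. Since $D$ is nonincreasing,

$$\sum_{e\ge1}2^eD(2^e)\le2\sum_{i\ge1}D(i)\le4E.$$

The $h$ shifts partition the exponents $e\ge1$. Choose a shift for which

$$\Delta:=\sum_{k\ge1}r_kD(r_k)\le\frac{4E}{h}.\tag{5}$$

**Choosing the shape.** Put $\Psi=\{(k,k'):(r_k,r_{k'})\in\Phi\}$, and let $m$ be the largest index with $(0,m)\in\Psi$. This is a shape. An interior cell has $r_{k'+1}\le D(r_{k+1})$. Summing the geometric series in $k'$ gives

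$$Z\le8K^2\Delta.\tag{6}$$

**Blocks.** Let $\rho(j)$ be the smaller of the $x$-rank and the $y$-rank of $j$ within its type. At most $2Ki$ systems have $\rho\le i$. Put $j$ in *block* $k$ if $r_k\le\rho(j)<r_{k+1}$. Block $k$ then has at most $2Kr_{k+1}$ systems.

A relevant supported pair has $(\rho(a),\rho(b))\in\Phi$. Its pair of blocks therefore lies in $\Psi$. By the symmetry of $\Phi$, we also have:

$$\text{each system of block }k\text{ lies in at most }2KD(r_k)\text{ relevant supported pairs.}\tag{7}$$

**Profiles.** Cut each set of integers $[2^e,2^{e+1})$ into $\min(h,2^e)$ equal consecutive *segments*. A segment starting at $g$ has length one or length at most $g/h$. The ranks in $[r_k,r_{k+1})$ form at most $h^2$ segments.

Consider a system of type $\tau$ in block $k\le m$, with $x$-rank $i$. Necessarily $i\ge r_k$.

- If $i<r_{k+1}$ and $i$ lies in the segment $[g,g']$, give the system the $x$-range $[x_\tau(g'),x_\tau(g)]$.
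- Otherwise give it the *tail* range $[-\infty,x_\tau(r_{k+1})]$.

Define its $y$-range in the same way. The system's point lies in the resulting slot.

Within block $k$, discard just enough systems to make each multiplicity a multiple of $\lceil r_k/C\rceil$. Fewer than $r_k$ systems are discarded, and so none in block $0$. Use the ceilings $x_\tau(r_k)$ and $y_\tau(r_k)$.

These profiles satisfy (P1), and they satisfy (P2) by the definition of $\Psi$. They can be filled by disjoint sets of systems using their options in $\mathcal S^*$, which gives (P3). It remains to bound four losses.

**(a) Discarded systems and interior cells.** By (7), at most $2K\Delta$ relevant supported pairs contain a discarded system. By (6), at most $8K^2\Delta$ pairs lie in interior cells. The true weight of the retained pairs in rim cells is thus at least

$$F_w(\mathcal S^*)-10K^2\Lambda\Delta.$$

Call a relevant pair $(a,b)$ of retained systems *ambiguous* if $\mathbf 1[x+y>0]$ is not constant over the $x$-range of $a$ and the $y$-range of $b$. We allow $a=b$. Replacing true weights by $\omega$ changes only ambiguous pairs, and each by at most $\Lambda$.

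**(b) Ambiguous pairs involving a tail.** Suppose $a$ lies in block $k$ and has a tail $x$-range. The $y$-range of $b$ ends at $y_{\tau_b}(g)$ for some $g\ge\rho(b)/2$, whether or not it is a tail. Ambiguity implies $(r_{k+1},g)\in\Phi$, and hence $\rho(b)\le2D(r_{k+1})$.

There are at most $2Kr_{k+1}$ choices of $a$ and $4KD(r_{k+1})$ choices of $b$. Summing over $k$ gives at most $8K^2\Delta$ pairs. Tail $y$-ranges are symmetric, so the total is at most $16K^2\Delta$.

**(c) Other ambiguous pairs.** Fix the types $(\tau,\tau')$. The $x$-rank of $a$ and the $y$-rank of $b$ lie in a product of segments $[g,g']\times[\hat g,\hat g']$ with

$$(g,\hat g)\in\Phi_{\tau\tau'},\qquad(g',\hat g')\notin\Phi_{\tau\tau'}.$$

Let $A=\{(p,q)\in\mathbb R_{>0}^2:(\lceil p\rceil,\lceil q\rceil)\in\Phi_{\tau\tau'}\}$. This region is down-closed and has area $|\Phi_{\tau\tau'}|$. Put $\lambda=1+1/h$.

For real $p\in(g-1,g']$, we claim that $\lceil p/\lambda\rceil\le g$ and $\lceil\lambda p\rceil\ge g'$. Both are immediate if $g'=g$. Otherwise $g'-g+1\le g/h$, which gives $g'\le\lambda g$ and $\lambda p>\lambda(g-1)\ge g'-1/h$.

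It follows that the real rectangle $(g-1,g']\times(\hat g-1,\hat g']$ lies in $\lambda A\setminus\lambda^{-1}A$. These rectangles are disjoint, and the area of each equals its number of rank pairs. Their total area is at most

$$(\lambda^2-\lambda^{-2})\,|\Phi_{\tau\tau'}|\le5|\Phi_{\tau\tau'}|/h.$$

Over all relevant types, there are at most $5E/h$ such pairs.

**(d) The penalties in (4).** If $\omega(p,q)>0$, the corresponding systems form a relevant supported pair. By (7) and the bound on block sizes,

$$\max_{p\in\pi_k}\sum_{q\in\pi_{k'}}\omega^+(p,q)\le2K\Lambda\min\{D(r_k),\,r_{k'+1}\}.$$

Fix $k$ and sum over all $k'$ with $(k,k')\in\Psi$. Every such $k'$ except the largest has $r_{k'+1}\le D(r_k)$. The sum is therefore at most $6K\Lambda D(r_k)$.

Multiplying by $\delta_k$ and summing over $k$ gives at most $24K^2\Lambda\Delta$. The other penalty is symmetric, so the total is at most $48K^2\Lambda\Delta$.

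Combining (a)–(d) with (6),

$$V-\Lambda Z\ge F_w(\mathcal S^*)-(10+16+48+8)K^2\Lambda\Delta-5\Lambda E/h.$$

Inequality (5) completes the proof. $\square$

*Proof of Theorem 1.* Let $h$ be the least power of two with $h\ge333\cdot128\,K^4\Lambda/\varepsilon$. For every shift and shape, find a best plan by Lemma 3 and realize it by Lemma 2. Return the best of these disclosures and the empty disclosure.

If $\mathrm{OPT}=0$, the output is optimal. Otherwise apply Lemma 4 to an optimum. By Lemma 1, the output has value at least

$$\mathrm{OPT}-\frac{333K^2\Lambda}{h}\cdot128K^2\,\mathrm{OPT}\ge(1-\varepsilon)\,\mathrm{OPT}.$$

The running time follows from (3). $\square$

### A.5 The unit-cost reduction

A binary constraint satisfaction problem (2-CSP) has variables over an alphabet $\Sigma$ and constraints that each list the allowed values of two variables. It is NP-hard, since it contains graph 3-coloring. Under ETH, instances with $k$ constraints cannot be solved in time $f(k)|\Sigma|^{o(k/\log k)}$ for any computable $f$ (Marx, 2010; Karthik et al., 2023, Theorem 1.4).

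**From constraints to inequalities.** We may assume that $k\ge1$, that no variable is isolated, and that every constraint allows some pair. Identify $\Sigma$ with $\{0,\dots,|\Sigma|-1\}$ and put $M=|\Sigma|^2$.

Create a *left* variable for each original variable and a *right* variable for each constraint. All take values in $\{0,\dots,M\}$. Map the values of a left variable onto $\Sigma$. Map the values of a right variable onto the allowed pairs of its constraint.

Consistency consists of $2k$ equalities between decoded symbols. Write each equality as two inequalities. We obtain $Q=4k$ inequalities

$$\varphi_c(z_v)+\psi_c(z_{v'})\ge0,\tag{8}$$

where $v$ is left, $v'$ is right, and the tables $\varphi_c,\psi_c$ have integer values in $[-M,M]$. This system has at most $3k$ variables. It is satisfiable exactly when the original instance is.

**The table gadget.** Let $\sigma=1$ for global coverage and $\sigma=-1$ for attention. Put

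$$P=2M+3,\qquad\Gamma=10M^2,\qquad R=\begin{cases}1,&\sigma=1,\\M(P+1)+1,&\sigma=-1.\end{cases}$$

We describe a bundle by two counts, *main* and *side*. One will be its successes and the other its failures. The gadget for a table $\chi:\{0,\dots,M\}\to\{-M,\dots,M\}$ has these bundles:

- $M$ *steps*, each with counts $(P-\sigma,\ 2M)$;
- one *selector* for each $e\in\{0,\dots,M\}$, with counts $(R+\sigma e,\ \Gamma-2Me+\sigma\chi(e))$.

All counts are positive. Opening $z$ steps and selector $z$ gives the totals

$$(Pz+R,\ \ \Gamma+\sigma\chi(z)).\tag{9}$$

**Lemma 5.** *Take gadgets for tables $\chi$ and $\chi'$, and let $z,z'\in\{0,\dots,M\}$. Suppose their opened main totals are at least $Pz+R$ and $Pz'+R$. Let $\xi$ be the sum of their side totals minus $2\Gamma$, and suppose $\sigma\xi\ge0$. Then they open at least $z+1$ and $z'+1$ bundles, respectively. If both bounds are attained, then $\chi(z)+\chi'(z')\ge0$.*

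*Proof.* We first prove the lower bounds and show that, when both are attained, each gadget opens exactly one selector.

Let $\sigma=1$. Every bundle has main count at most $P-1$, so $z$ bundles cannot reach $Pz+1$. If $z+1$ bundles include at least two selectors, their main total is at most

$$(z-1)(P-1)+2(M+1)=z(P-1)<Pz+1.$$

So when both bounds are attained, each gadget opens at most one selector. With at most one selector in all, the side totals would sum to at most $\Gamma+M+4M^2<2\Gamma$, contrary to $\xi\ge0$. Hence each opens exactly one.

Let $\sigma=-1$. Steps alone give a main total below $R$, so each gadget opens a selector. Every selector has side count at least $7M^2$. Three selectors would exceed $2\Gamma$, contrary to $\xi\le0$. Hence each gadget opens exactly one. Its steps must supply a main total of at least $Pz$. Since $(z-1)(P+1)<Pz$, at least $z$ steps are needed.

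In either case, a gadget attaining its bound opens $z$ steps and one selector $e$. Its main total is $Pz+R+\sigma(e-z)$, so $\sigma(e-z)\ge0$. Its side total $y$ then satisfies

$$\sigma(y-\Gamma)=\chi(e)-2M\sigma(e-z)\le\chi(z),$$

because two table entries differ by at most $2M$. Adding the bounds for the two gadgets gives $0\le\sigma\xi\le\chi(z)+\chi'(z')$. $\square$

**The systems.** Arrange *levels* in this order: a bottom level, one level per left variable, one per inequality, one per right variable, and a top level.

There are two kinds of system. For a *riser*, the main count is successes. For a *faller*, it is failures. In the attention problem, the risers are the targets. Every system has a low level and a high level, one *base* bundle, and several *small* bundles.

Each inequality $c$ in (8) creates two gadget systems:

- a riser $a_c$ with levels $(v,c)$, whose small bundles form the gadget for $\varphi_c$;
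- a faller $b_c$ with levels $(c,v')$, whose small bundles form the gadget for $e\mapsto\psi_c(M-e)$.

Suppose variable $v$ has $\mu_v$ gadget risers and $\mu'_v$ gadget fallers. Put $\kappa_v=Q+1$ for the first and last variables, and $\kappa_v=1$ otherwise. Add:

- $\mu'_v+\kappa_v$ *plain* risers with levels $(v,\text{top})$;
- $\mu_v+\kappa_v$ *plain* fallers with levels $(\text{bottom},v)$.

Each plain system has $M$ small bundles with counts $(P,0)$. There are $n=O(k)$ systems, and half of them are risers. Every bundle costs one, and the budget is

$$B=n+2Q+M\sum_v(\mu_v+\mu'_v+\kappa_v).$$

**The base bundles.** Let $H$ be $PM+R+\Gamma$ plus the total number of rows in all small bundles. Place the levels at positions $0,3H,6H,\dots$, and write $\theta$ for the position of a level. Let $N_0=\theta(\text{top})$.

For now, use the denominator $N_0$ and measure intervals in rows. Choose the base bundles so that opening only the base gives these intervals:

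| System | Lower endpoint | Upper endpoint |
|---|---|---|
| Plain riser at $v$ | $\theta(v)$ | $N_0$ |
| Plain faller at $v$ | $0$ | $\theta(v)+PM-1$ |
| $a_c$ | $\theta(v)-R$ | $\theta(c)+\Gamma-(1+\sigma)/2$ |
| $b_c$ | $\theta(c)-\Gamma$ | $\theta(v')+PM-1+R$ |

Whichever small bundles are opened, each endpoint stays within $H$ of its level. In particular, no system's bundles use more than $N_0$ rows. If a base is closed, the endpoints stay within $H$ of the bottom and top levels, and the system lies in no supported pair.

Now suppose the bases of $a$ and $b$ are open. Then $a\succ b$ if $\mathrm{low}(a)>\mathrm{high}(b)$, and $a\not\succ b$ if $\mathrm{low}(a)<\mathrm{high}(b)$. Equal levels occur in two ways.

- **At a variable level.** Define a system's *excess* as the main total of its opened small bundles, minus $R$ if it is a gadget system. A riser beats a faller at this level exactly when their excesses sum to at least $PM$.
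- **At an inequality level.** Let $\xi_c$ be the quantity of Lemma 5 for $a_c$ and $b_c$. If $\sigma=1$, then $b_c\succ a_c$ exactly when $\xi_c\ge0$. If $\sigma=-1$, then $b_c\succ a_c$ exactly when $\xi_c>0$. In both problems, the favorable outcome is $\sigma\xi_c\ge0$.

**The required value.** For attention, use the equivalent integer objective that counts riser wins over fallers minus faller wins over risers. For a set $X$ of systems, let $U(X)$ be the objective that would result if exactly the bases of $X$ were open and every comparison at equal levels had its favorable outcome. It is an upper bound for every disclosure with that set of bases.

We claim that the set of all systems is the unique maximizer of $U$. Call the plain fallers of the first variable and the plain risers of the last variable *anchors*. Anchors lie in no pair of negative weight, so adding one never decreases $U$.

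With all anchors present, adding any other system gains at least $Q+1$ and loses at most $Q$. With all nonanchors present, adding a missing anchor gains at least one. This proves the claim. Let $U^*$ denote the maximum.

A disclosure therefore reaches $U^*$ exactly when:

1. all bases are open;
2. at each variable level, every riser beats every faller;
3. $\sigma\xi_c\ge0$ for every $c$.

**Lemma 6.** *A disclosure of cost at most $B$ reaches $U^*$ if and only if the inequalities (8) are satisfiable.*

*Proof.* Given a solution $z$, open all bases. At variable $v$, let each plain riser open $z_v$ small bundles and each plain faller $M-z_v$. Let each gadget riser make the choice (9) for $z_v$, and each gadget faller the choice for $M-z_v$. The cost is exactly $B$. The excesses of a riser and a faller at $v$ sum to $PM$. Moreover, $\sigma\xi_c$ equals the left side of (8). So conditions 1–3 hold.

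Conversely, suppose conditions 1–3 hold within budget. At variable $v$, let $z_v^+$ be the least number of small bundles opened by a plain riser. Let $M-z_v^-$ be the least number opened by a plain faller. Condition 2 gives $z_v^+\ge z_v^-$.

It also forces each gadget riser at $v$ to have main total at least $Pz_v^-+R$. Each gadget faller must have main total at least $P(M-z_v^+)+R$. By condition 3, Lemma 5 applies to every inequality. The number of small bundles opened by the systems at $v$ is therefore at least

$$\begin{aligned}&(\mu'_v+\kappa_v)z_v^++\mu_v(z_v^-+1)+(\mu_v+\kappa_v)(M-z_v^-)+\mu'_v(M-z_v^++1)\\&\qquad=(\mu_v+\mu'_v+\kappa_v)M+\mu_v+\mu'_v+\kappa_v(z_v^+-z_v^-).\end{aligned}$$

Sum over $v$ and add the $n$ bases. The total cost is at least $B+\sum_v\kappa_v(z_v^+-z_v^-)$. Hence $z_v^+=z_v^-=:z_v$ for every $v$, and every gadget attains its bound in Lemma 5. The last part of that lemma gives (8). $\square$

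**Completing the ledger.** The bundles do not yet partition the rows. Multiply all their counts by $2B$, and use the common denominator $N=2BN_0+B$. Each system then has at least $B\ge n$ unused rows. Make each of these a unit-cost singleton bundle.

Each system now has at least $n+1$ possible full scores. Choose the singleton outcomes one system at a time so that the full scores are distinct. Declare all pairwise claims in the resulting order.

Let $l_a$ and $u_b$ be the integer endpoints before scaling. After scaling, $a\succ b$ holds exactly when

$$2B(l_a-u_b)-B+\eta>0,$$

where $\eta$ counts the opened singleton successes of $a$ and singleton failures of $b$. In a feasible disclosure, $0\le\eta\le B$. The condition is therefore equivalent to $l_a>u_b$. Singletons never change a comparison, so Lemma 6 holds for the completed ledger.

*Proof of Theorem 3.* Every number in the construction is polynomial in $k$ and $|\Sigma|$. The ledger can thus be listed row by row in polynomial time, and it satisfies all the stated restrictions. Lemma 6 proves strong NP-hardness.

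Since $n=\Theta(k)$, an exact algorithm as in part 2 would contradict Marx's bound.

The integer objective is at most $n^2$. An approximation with $\varepsilon=1/(n^2+1)$ is therefore exact. A scheme as in part 3 would give an algorithm excluded by part 2. $\square$

### A.6 Compact counts and arbitrary claims

*Proof of Theorem 4.* For part 1, we use equal-cardinality partition, which is NP-complete (Garey and Johnson, 1979, problem SP12). Given $2q$ positive integers $v_i$ with sum $2t$, it asks whether some $q$ of them sum to $t$.

Put $G=1+\max_iv_i$ and $N=2qG$. A middle system has bundles $(s,f)=(v_i,\,G-v_i)$. A bottom system has a single bundle of $N$ rows, with $t-1$ successes. A top system has a single bundle of $N$ rows, with $qG-t-1$ failures. The full scores are strictly ordered. Set the budget to $q+2$.

Supporting all three claims requires both outer bundles. It also requires at least $t$ successes and $qG-t$ failures from at most $q$ middle bundles. Each middle bundle has $G$ rows, so this is possible exactly when some $q$ of the $v_i$ sum to $t$. A ratio better than $2/3$ would decide whether the optimum is three.

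For part 2, take any graph. Give each vertex a system with one bundle and a distinct score, and declare one claim per edge. A claim is supported exactly when both of its systems are opened. Global coverage with budget $B$ is then the densest $B$-subgraph problem. Under ETH, that problem has no polynomial-time approximation within a factor $n^{1/(\log\log n)^c}$, for some constant $c>0$ (Manurangsi, 2017). In particular, it has no constant-factor approximation. $\square$
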